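\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\Hh}{\mathbb H}
\newcommand{\M}{\mathfrak M}
\newcommand{\G}{\mathfrak G}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\mathrm d}
\newcommand{\err}{\operatorname{err}}

\title{The exact order of cancellation in computing\\ exponential convolution by programs of bounded length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gertsbakh, Neuman and Vaisman turned to Monte Carlo for the distribution function of the {\it Hypoexponential} random variable because the exact methods they tried were numerically unstable. We determine how much of this instability a better formula could remove. Let the $n$ rates be $\eps w_1,\dots,\eps w_n$, with $w$ fixed and $\eps$ small. A program of bounded length may use exact arithmetic, square roots, branching and arbitrary real constants. It may also call $\exp$, $\log$ and Hypoexponential distribution functions with at most $k$ stages, $k\ge1$, each call having an arbitrary relative error of size at most $u$. We prove that its relative error is at least of order $u\rho^{k-d}$ for most $\eps\in[\rho,2\rho]$ and most rounding errors, provided that $\rho$ is small and $u$ is below a fixed power of $\rho$. An explicit program attains this order. The integer $d$ is an interpolation degree determined by $w$. It equals $n$ for equal rates and for almost all rates, equals $1$ exactly for distinct rates with rational ratios, and is otherwise at least $\sqrt{n+1}$. When $d>k$, every such program loses a fixed fraction of the working digits in the worst case.
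\end{abstract}

\section{Introduction}

Evolution Monte Carlo methods for network reliability \cite{EGL} spend much of their time on one subproblem. Given independent $X_i\sim\exp(\lambda_i)$, they need
\[
\ell=\mathbb P(X_1+\dots+X_n\le1).
\]
This number can be extremely small, so it is the relative error that matters. We study the rare-event regime $\lambda_i=\eps w_i$, where $w\in(0,\infty)^n$ is fixed and $0<\eps\le1$.

Write $f[a_0,\dots,a_r]$ for the divided difference of $f$, with repeated nodes allowed, and put $f_\eps(y)=e^{-\eps y}$. The Hermite--Genocchi formula \cite{deBoor,Levy} gives
\begin{equation}\label{dd}
\ell(\eps)=\lambda_1\cdots\lambda_n\exp[0,-\lambda_1,\dots,-\lambda_n]
=(-1)^nw_1\cdots w_n\,f_\eps[0,w_1,\dots,w_n].
\end{equation}
In particular, $\ell(\eps)/\eps^n$ is an entire function that is positive on $[0,1]$. Expanding the last divided difference yields the closed formula
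\begin{equation}\label{closed}
\ell(\eps)=\sum_b p_b(\eps)e^{-\eps b}.
\end{equation}
Here $b$ runs over the distinct values among $0,w_1,\dots,w_n$, which we call the {\it nodes}, and the $p_b$ are polynomials depending on $w$. Terms of order $1$ cancel in (\ref{closed}) to leave a sum of order $\eps^n$. With unit roundoff $u$, direct evaluation has a relative error of order $u\eps^{-n}$.

Three kinds of remedy are known.
\begin{itemize}
\item {\it Simulation.} Gertsbakh, Neuman and Vaisman \cite{GNV} give examples in which (\ref{closed}) and a matrix exponential code return meaningless values. They propose an importance sampling estimator whose second moment is at most $\sqrt n\,e^{2(\max\lambda_i-\min\lambda_i)+1}\ell^2$. See \cite{BHRT} for later estimators of left tails.
\item {\it Convergent approximations.} There are accurate algorithms based on series and scaling \cite{MNP,Ziv,GBH} and on numerical convolution \cite{BHM}. As with simulation, their work grows with the accuracy required.
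\item {\it Rewriting the formula.} For $n=1$, a device of Kahan computes $(e^z-1)/z$ as $(y-1)/\log y$, where $y$ is the rounded value of $e^z$. The error in $y$ cancels, and a few operations give relative error $O(u)$ at every precision \cite[Section 1.14.1]{Higham}. Kahan and Fateman \cite{KF} develop rewriting rules for divided differences.
\end{itemize}
A remedy of the third kind for general $n$ would be the strongest possible improvement of \cite{GNV}, since it would replace sampling by a stable closed formula. The failure of particular formulas does not rule this out.

The closest impossibility results that we know are due to Demmel, Dumitriu and Holtz \cite{DDH}. They show that certain polynomials cannot be evaluated accurately in rounded arithmetic, even with some polynomial black-box operations. We borrow their view of rounding errors and black boxes. Their algorithms must be exact in the absence of rounding, and their obstruction comes from the zero set of the polynomial. Our problem involves nested transcendental calls, whose errors may cancel as in Kahan's device, and approximations tuned to $u$. We know of no earlier lower bound for it.

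We find the exact order of the smallest error attainable with a bounded number of operations, in the model of Section \ref{main.sec}. For almost all $w$, and for $u$ below a fixed power of the small parameter $\eps$, the answer is as follows. With $\exp$ alone, formula (\ref{closed}) is optimal up to a constant. Adding $\log$ and $e^z-1$ gains exactly one factor $\eps$, so Kahan's device cannot be iterated. Even an accurate routine for all convolutions of $n-1$ exponentials leaves a loss of order $1/\eps$.

Section \ref{main.sec} states the lower bound and gives a matching algorithm. Section \ref{ex.sec} computes the exponent in examples, including the three models of \cite{GNV}, and Section \ref{conc.sec} concludes. The proofs are in the appendix.

\section{Lower Bound and Matching Algorithm}\label{main.sec}

The {\it library of order $k\ge0$} consists of the identity function, the functions $\exp[a_0,\dots,a_r]$ of real arguments for $0\le r\le k$, and, if $k\ge1$, the logarithm. A {\it program of order $k$ and length $s$} is a computation tree with input $\eps$ and at most $s$ instructions on each path. An instruction does one of the following.
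\begin{itemize}
\item It loads a real constant.
\item It applies $+,-,\times,\div$ or a square root to earlier values, exactly.
\item It branches on the sign of an earlier value.
\item It calls a library function $g$ at a tuple $a$ of earlier values. The $j$th call returns
\[
g(a)(1+ut_j),\qquad -1\le t_j\le1 .
\]
\end{itemize}
The output $\widehat\ell(\eps,t)$ is one of the computed values, where $t=(t_1,\dots,t_s)$. We put
\[
\err(\eps,t)=\frac{|\widehat\ell(\eps,t)-\ell(\eps)|}{\ell(\eps)},
\]
with $\err=\infty$ if an undefined operation occurs. The program need not be exact when $t=0$.

A rounded operation is an exact one followed by a call to the identity, so programs in which everything is rounded are included. Order $1$ provides $\exp$, $\log$, $e^z-1$ and $\log(1+z)$ with relative error $u$. Order $k$ provides, by (\ref{dd}), every Hypoexponential distribution function with at most $k$ stages. It also provides
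\[
\varphi_j(z)=\exp[\underbrace{0,\dots,0}_{j},z]=z^{-j}\Big(e^z-\sum_{i<j}\frac{z^i}{i!}\Big),\qquad 0\le j\le k.
\]

Next we define the exponent. Let $V$ be the span of $w_1,\dots,w_n$ over $\Q$, and let $n_b$ be the multiplicity of the node $b$ in the list $0,w_1,\dots,w_n$. For a $\Q$-linear map $\psi:V\to\R$, let $P_\psi$ be the polynomial of degree at most $n$ such that, at every node $b$,
\[
P_\psi(b)=\psi(b),\qquad P_\psi^{(i)}(b)=0\quad(1\le i<n_b).
\]
Set
\[
d=d(w)=\max_{\psi\ne0}\deg P_\psi\in\{1,\dots,n\}.
\]

\begin{theorem}\label{lower}
Fix $w$, $k\ge0$, $s\ge1$ and $0<\gamma<1$. There is $K\ge2$ with the following property. If $0<\rho\le1/K$ and $0<u\le\rho^K$, then every program of order $k$ and length $s$ satisfies
\[
\err(\eps,t)\ \ge\ \frac1K\,u\,\rho^{\,k-d}
\]
on $[\rho,2\rho]\times[-1,1]^s$, outside a set of relative volume at most $\gamma$. The program and its constants may depend on $w$, $u$ and $\rho$.
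\end{theorem}

By Fubini's theorem, a randomly chosen program of this order and length obeys the same bound with probability at least $1-\gamma$, when $(\eps,t)$ is uniform and independent of the choice.

The matching algorithm computes as few exponentials as possible and obtains the others from them, so that the errors are correlated.

\begin{alg}\label{algo}
{\it Input:} $\eps$. {\it Output:} an approximation of $\ell(\eps)$.\\
Fix a basis $b_1,\dots,b_m$ of the additive group generated by $w_1,\dots,w_n$.
\begin{enumerate}
\item For each $j$, put $z=-\eps b_j$ and compute $y_j=\sum_{i<k}z^i/i!+z^k\varphi_k(z)$ with one library call.
\item For each node $b=\sum_j\nu_jb_j$, $\nu_j\in\mathbb Z$, compute $Y_b=\prod_jy_j^{\nu_j}$.
\item Return $\sum_bp_b(\eps)Y_b$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{upper}
Fix $w$ and $k\ge0$. There is $C$ such that the following hold for $0<\eps\le1$ and all $t$.
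\begin{itemize}
\item[(a)] Algorithm \ref{algo}, with exact arithmetic, has $\err\le Cu\eps^{k-d}$ whenever $u\le\eps^n/C$.
\item[(b)] If $k\le n$, a fixed program of order $k$ in which all constants and operations are rounded has $\err\le Cu\eps^{k-n}$ whenever $u\le1/C$.
\end{itemize}
\end{theorem}

Thus the exponent in Theorem \ref{lower} is sharp for every $w$ and $k$, once $s$ is large enough. When $d=n\ge k$, it is attained without exact arithmetic.

For very small $\eps$ a short Taylor polynomial is accurate, which is why Theorem \ref{lower} needs the condition $u\le\rho^K$. The next statement covers all $\eps$ at once. Let $W_{k,s}(u)$ be the infimum, over programs of order $k$ and length $s$, of $\sup_{0<\eps\le1}\sup_t\err(\eps,t)$.

\begin{cor}\label{digits}
Fix $w$ and $k$, and let $u\to0$.
\begin{itemize}
\item[(a)] If $d\le k$, then $W_{k,s}(u)=O(u)$ for some $s$.
\item[(b)] If $d>k$, then for every $s$ there is $\eta>0$ such that $W_{k,s}(u)\ge u^{1-\eta}$ for all small $u$. Conversely, for every $\eta\in(0,1)$ there is $s=O(1/\eta)$ with $W_{k,s}(u)=O(u^{1-\eta})$.
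\end{itemize}
\end{cor}

The idea behind Theorem \ref{lower} is to perturb the exponential function itself, replacing $e^a$ by $e^{a+\theta\delta(a)}$ to first order in $\theta$, where $\delta$ is additive but discontinuous. The differential algebra of Ax \cite{Ax} shows that this is consistent with all algebraic relations among the computed values. The rounding errors can absorb the perturbation when $\theta$ is of order $u\rho^k$, so the output does not move. The value (\ref{closed}), however, moves by an amount of order $\theta\rho^{n-d}$. We make this precise with derivations on a field of transseries, which also takes care of approximations and of constants that depend on $u$.

\begin{rem}\label{pow}
The choice of library matters. Real powers are available only as $\exp(N\log y)$. Suppose instead that $y^N$ were a single call with relative error $u$ for all $y>0$ and $N$. Take $N=1/u$ and $y=e^a(1+ut_1)$. The computed value of $v=N^{-1}\log(y^N/e^{Na})$ is $ut_1+O(u^2)$, so $y(1-v)=e^a(1+O(u^2))$, and Theorem \ref{lower} would fail. This construction uses exact arithmetic and numbers of size $e^{a/u}$.
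\end{rem}

\section{Examples}\label{ex.sec}

\begin{prop}\label{degree}
\begin{itemize}
\item[(a)] $d=1$ if and only if the $w_i$ are distinct and all ratios $w_i/w_j$ are rational.
\item[(b)] $d=n$ if all $w_i$ are equal, or if some $w_i$ is not a rational linear combination of the other $n-1$ entries. In particular, $d=n$ for almost all $w$.
\item[(c)] If $d>1$, then $d\ge\sqrt{n+1}$.
\end{itemize}
\end{prop}

By Corollary \ref{digits}, a program of order $1$ and bounded length can therefore reach relative error $O(u)$ on $(0,1]$ exactly when the rates are distinct and commensurable. In an evolution algorithm the $\lambda_i$ are the total birth rates of strictly decreasing sets of edges. Identical edges give $d=1$, while edge rates that are independent over $\Q$ give $d=n$.

We now look at some specific cases.
\begin{itemize}
\item \textbf{Models 1 and 2 of \cite{GNV}} have ten equal rates, so $d=10$.
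\item \textbf{Model 3 of \cite{GNV}} has $\eps=10^{-3}$ and nodes $9,10,11$ with multiplicities $3,4,3$. Take $\psi(y)=y$ and $R(y)=P_\psi(10+y)-10$. If $\deg R\le9$, then $R'(y)=y^3(1-y^2)^2(\alpha+\beta y)$. The conditions $R(0)=0$ and $R(\pm1)=\pm1$ force $\alpha=0$ and $\beta=315/8$. Then $R(-10)<-10^9$, whereas $P_\psi(0)=0$ requires $R(-10)=-10$. Hence $d=10$.
\item For $w=(1,2,\dots,n)$ we have $d=1$, and $\ell=q^n$ with $q=1-e^{-\eps}$.
\item For $w=(1,1,1,2)$ and $\psi(y)=y$ we have $P_\psi(y)=1-(1-y)^3$, so $d=3<n$. The formula $\ell=q^2-\eps^2(1-q)$ attains the optimal order for $k=1$.
\end{itemize}

\begin{table}[ht]
\caption{Optimal order of the relative error, in the regime of Theorem \ref{lower}}
\begin{center}
\begin{tabular}{l|c|c|c|c}
Rates & $n$ & $d$ & $k=0$ & $k=1$\\ \hline\hline
Models 1, 2 and 3 of \cite{GNV} & 10 & 10 & $u\eps^{-10}$ & $u\eps^{-9}$\\ \hline
$w=(1,2,\dots,10)$ & 10 & 1 & $u\eps^{-1}$ & $u$\\ \hline
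$w=(1,2,\dots,9,\sqrt{101})$ & 10 & 10 & $u\eps^{-10}$ & $u\eps^{-9}$\\ \hline
$w=(1,1,1,2)$ & 4 & 3 & $u\eps^{-3}$ & $u\eps^{-2}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{conc.sec}

For the rate patterns of the three models in \cite{GNV}, and for almost all others with $n\ge2$, no closed formula in real exponentials and logarithms has relative error $O(u)$ uniformly in the rare-event regime. Within our model, reaching that accuracy takes a number of operations that grows with the precision, or a library that already has order $n$.

The result has two limitations. The constant $K$ is obtained by contradiction and is not explicit, so we make no numerical claim about double precision. Also, rounding errors are treated as arbitrary small numbers, as in \cite{DDH,Higham}, so methods that exploit the bits of a particular format are not covered. Neither are functions outside the stated library, such as trigonometric functions or the power routine of Remark \ref{pow}. It remains open how fast the best $\eta$ in Corollary \ref{digits} decreases with $s$.

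\begin{thebibliography}{99}\small
\bibitem{Ax} J. Ax. On Schanuel's conjectures. {\it Ann. of Math.} 93 (1971), 252--268.
\bibitem{BHRT} N. Ben Rached, A.-L. Haji-Ali, G. Rubino and R. Tempone. Efficient importance sampling for large sums of independent and identically distributed random variables. arXiv:2101.09514.
\bibitem{BHM} N. Ben Rached, H. Hoel and J. V. Meo. A fast and accurate numerical method for the left tail of sums of independent random variables. arXiv:2405.01465.
\bibitem{deBoor} C. de Boor. Divided differences. {\it Surv. Approx. Theory} 1 (2005), 46--69.
\bibitem{DDH} J. Demmel, I. Dumitriu and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.
\bibitem{DMM94} L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. {\it Ann. of Math.} 140 (1994), 183--205.
\bibitem{DMM97} L. van den Dries, A. Macintyre and D. Marker. Logarithmic-exponential power series. {\it J. London Math. Soc.} 56 (1997), 417--434.
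\bibitem{EGL} T. Elperin, I. Gertsbakh and M. Lomonosov. Estimation of network reliability using graph evolution models. {\it IEEE Trans. Reliab.} 40 (1991), 572--581.
\bibitem{GNV} I. Gertsbakh, E. Neuman and R. Vaisman. Monte Carlo for estimating exponential convolution. arXiv:1306.5417.
\bibitem{GBH} L. Gupta, L. Barash and I. Hen. Calculating the divided differences of the exponential function by addition and removal of inputs. arXiv:1912.12157.
\bibitem{Higham} N. J. Higham. {\it Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{vdH} J. van der Hoeven. {\it Transseries and Real Differential Algebra}. Lecture Notes in Math. 1888, Springer, 2006.
\bibitem{KF} W. Kahan and R. J. Fateman. Symbolic computation of divided differences. {\it SIGSAM Bull.} 33(2) (1999), 7--28.
\bibitem{Kirby} J. Kirby. Exponential algebraicity in exponential fields. {\it Bull. London Math. Soc.} 42 (2010), 879--890. arXiv:0810.4285.
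\bibitem{Levy} E. Levy. On the density for sums of independent exponential, Erlang and gamma variates. arXiv:2006.12428.
\bibitem{MNP} A. McCurdy, K. C. Ng and B. N. Parlett. Accurate computation of divided differences of the exponential function. {\it Math. Comp.} 43 (1984), 501--528.
\bibitem{PW} J. Pila and A. J. Wilkie. The rational points of a definable set. {\it Duke Math. J.} 133 (2006), 591--616.
\bibitem{Ros} M. Rosenlicht. On Liouville's theory of elementary functions. {\it Pacific J. Math.} 65 (1976), 485--492.
\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.} 9 (1996), 1051--1094.
\bibitem{Ziv} F. Zivcovich. Fast and accurate computation of divided differences for analytic functions, with an application to the exponential function. {\it Dolomites Res. Notes Approx.} 12 (2019), 28--42.
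\end{thebibliography}

\appendix
\section{Proofs}

\subsection{The exponent and the upper bounds}

For a $\Q$-linear map $\psi:V\to\R$, define
\[
S_\psi(\eps)=\sum_b\psi(b)p_b(\eps)e^{-\eps b}.
\]

\begin{lemma}\label{order}
If $\psi\neq0$, the entire function $S_\psi$ vanishes at $\eps=0$ to order exactly $n-\deg P_\psi$.
\end{lemma}

\begin{proof}
We have $(P_\psi f_\eps)^{(i)}(b)=\psi(b)f_\eps^{(i)}(b)$ for $i<n_b$. Hence
\[
\frac{S_\psi(\eps)}{(-1)^nw_1\cdots w_n}=(P_\psi f_\eps)[0,w_1,\dots,w_n]
=\sum_{j\ge0}\frac{(-\eps)^j}{j!}\,(y^jP_\psi)[0,w_1,\dots,w_n].
\]
The last divided difference is zero if $j+\deg P_\psi<n$. It is the leading coefficient of $P_\psi$ if $j+\deg P_\psi=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) For small $u$, step 1 gives $y_j=e^{-\eps b_j+\xi_j}$ with $\xi_j=O(u\eps^k)$. The $b_j$ form a basis of $V$ over $\Q$. Let $\psi_1,\dots,\psi_m$ be the dual basis. Then $Y_b=\exp(-\eps b+\sum_j\xi_j\psi_j(b))$, and Lemma \ref{order} gives
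\[
\widehat\ell-\ell=\sum_j\xi_jS_{\psi_j}(\eps)+O(u^2\eps^{2k})=O(u\eps^{k+n-d})
\]
when $u\le\eps^n$. Divide by $\ell\asymp\eps^n$.

(b) Since $k\le n$, we may replace $f_\eps$ in (\ref{dd}) by $g(y)=e^{-\eps y}-\sum_{i<k}(-\eps y)^i/i!$. Then $\ell$ is a linear combination, with coefficients depending only on $w$, of the numbers
\[
g^{(i)}(b)=\begin{cases}(-\eps)^kb^{k-i}\varphi_{k-i}(-\eps b),& i<k,\\ (-\eps)^ie^{-\eps b},& i\ge k,\end{cases}
\qquad 0\le i<n_b .
\]
Each is $O(\eps^k)$. Each is computed with relative error $O(u)$, because the $\varphi_j$ are smooth and positive and their arguments are bounded. The rounded sum therefore has absolute error $O(u\eps^k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{degree}]
(a) For distinct commensurable $w_i$, every $\psi$ has the form $\psi(y)=cy$, and $P_\psi(y)=cy$. If a node is repeated, then $\psi(y)=y$ gives a nonconstant $P_\psi$ with a critical point, so $d\ge2$. If some ratio is irrational, then some $\psi$ is not proportional to $y$ on the nodes. Since $P_\psi(0)=0$, again $d\ge2$.

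(b) For equal rates, $\psi(y)=y/w_1$ gives $P_\psi(y)=1-(1-y/w_1)^n$. In the second case, take $\psi(w_i)=1$ and $\psi(w_j)=0$ for $j\ne i$. Then $P_\psi$ is nonzero and has $n$ zeros, counted with multiplicity.

(c) Suppose first that a node is repeated. Let $r$ be the number of distinct nodes, and take $\psi(y)=y$. The nonzero polynomials $P_\psi(y)-y$ and $P_\psi'$ have at least $r$ and $n+1-r$ zeros, respectively. Thus $n+1\le2d-1\le d^2$.

Suppose now that the nodes are distinct and $d^2<n+1$. Let $\sigma$ be a field automorphism of $\mathbb C$. The real and imaginary parts of $\sigma$ and $\sigma^{-1}$ are $\Q$-linear on $V$. So on the nodes $\sigma$ and $\sigma^{-1}$ agree with complex polynomials $P$ and $R$ of degree at most $d$. Let $R^\sigma$ be obtained by applying $\sigma$ to the coefficients of $R$. At each of the $n+1$ nodes,
\[
b=\sigma(R(b))=R^\sigma(P(b)).
\]
Hence $R^\sigma\circ P$ is the identity, and $\deg P=1$. As $P(0)=0$, the map $\sigma$ fixes every ratio $w_i/w_j$. Only rational numbers are fixed by all automorphisms of $\mathbb C$, so $d=1$ by (a).
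\end{proof}

\subsection{Transseries}

We use the ordered exponential field $\T\supset\R$ of grid-based transseries in an infinitely large variable $\tau$. Only the following facts are needed. The first three come from its construction \cite[Chapter 4]{vdH}.

\begin{itemize}
\item[(T1)] There is an ordered multiplicative group $\M$ of {\it monomials}. The field $\T$ lies in the Hahn field $\Hh=\R((\M))$ of formal real combinations of monomials with reverse well-ordered support. The sign of a series is that of its leading coefficient. A series belongs to $\T$ when its support lies in a set $\m_0\m_1^{\mathbb N}\cdots\m_r^{\mathbb N}$ with $\m_1,\dots,\m_r<1$. In particular, its support is countable and lies in a finitely generated group, and all its subseries belong to $\T$.
\item[(T2)] The logarithm maps $\M$ isomorphically onto the additive group of elements of $\T$ whose monomials all exceed $1$. For infinitesimal $a$ we have $e^a=\sum_i a^i/i!$.
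\item[(T3)] Put $\tau_0=\tau$ and $\tau_{i+1}=\log\tau_i$. Then $\M$ is the increasing union of groups $\G_h$, $h\ge0$. The group $\G_0$ consists of the finite products $\prod\tau_i^{r_i}$ with real $r_i$, and $\G_{h+1}$ consists of the $\m$ for which $\log\m$ has support in $\G_h$.
\item[(T4)] A first-order statement in $+,\times,<,\exp$ with real parameters holds in $\T$ if and only if it holds in $\R$.
\end{itemize}
Fact (T4) follows from the axiomatization and quantifier elimination of \cite{DMM94}, since $\T$ is a subfield of the model built in \cite{DMM97} and is closed under $\exp$, $\log$ and restricted analytic functions. The library functions are first-order definable, by distinguishing which arguments coincide, so they make sense on $\T$.

For $a,a'\in\Hh$, we write $a=O(a')$ if $|a|\le N|a'|$ for some $N\in\mathbb N$, and $a=o(a')$ if $N|a|\le|a'|$ for all $N\in\mathbb N$.

Let $\{0,1\}\subset Z\subset\R$. We say that $a\in\T$ is {\it defined over $Z$} if $Z$ contains the coefficients of $a$, those of $\log\m$ for each monomial $\m$ of $a$, those of the logarithms of the monomials of these logarithms, and so on. Each $\tau_i$ is defined over $Z$. Every element of $\T$ is defined over some countable set.

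Fix a {\it scale} $L\in\T$ with $L\ge1$. Call $a\in\Hh$ {\it moderate} if $|a|\le e^{NL}$ for some $N\in\mathbb N$, and {\it negligible} if $|a|\le e^{-NL}$ for all $N\in\mathbb N$. Splitting $\log\m$ into two subseries gives $\M=\M'\times\M''$, where
\[
\M'=\{\m:\log\m=O(L)\},\qquad \M''=\{\m:\text{no monomial of }\log\m\text{ is }O(L)\}.
\]
Both projections preserve every $\G_h$. The group $\M'$ is convex, so $\Hh=\R((\M'))((\M''))$. We write accordingly
\begin{equation}\label{coarse}
a=\sum_{\m\in\M''}a_\m\m .
\end{equation}
For $a\in\T$, the coefficients $a_\m$ lie in the field $F=\T\cap\R((\M'))$. If $a$ is defined over $Z$, then so are $a_\m$ and $\log\m$ whenever $a_\m\ne0$.

Let $\|a\|$ be the largest $\m$ with $a_\m\ne0$, and let $\|0\|=0$. Then $a$ is moderate if and only if $\|a\|\le1$, and negligible if and only if $\|a\|<1$.

Finally, let $A=\{a\in F:a=O(L)\}$, and let $\mathcal N$ be the set of negligible elements of $\T$. By (T2), $e^a\in F$ for $a\in A$. Sorting monomials into those that are not $O(L)$, those that are negligible, and the rest, we get
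\begin{equation}\label{split}
\T=\log\M''\oplus A\oplus\mathcal N .
\end{equation}
For $L=1$ we have $F=A=\R$. In that case moderate means $O(1)$ and negligible means infinitesimal.

\subsection{Three lemmas on derivations}

A derivation is an additive map satisfying the product rule. It need not vanish on $\R$. We say that a derivation $D$ has {\it defect} $\delta$ on a set if, for all $a$ in that set,
\begin{equation}\label{defect}
De^a=e^a\big(Da+\delta(a)\big).
\end{equation}

The first lemma is the dual form of a step in Ax's proof of the functional Schanuel conjecture \cite{Ax}. Kirby \cite[Section 6]{Kirby} uses the same step to extend derivations. We include the argument for completeness.

\begin{lemma}\label{ax}
Let $\partial:\T\to\T$ be a derivation with defect $0$ and kernel $\mathcal C$, and let $\partial x\ne0$. Let $\delta:A\to\R$ be $\Q$-linear and zero on $A\cap\mathcal C$. Then there is a derivation $\T\to\T$ that vanishes on $\mathcal C\cup\{x\}$ and has defect $\delta$ on $A$.
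\end{lemma}

\begin{proof}
Derivations vanishing on $\mathcal C$ correspond to linear functionals on the $\T$-vector space $\Omega$ of differentials of $\T$ over $\mathcal C$. The map $\omega(a)=e^{-a}\dd e^a-\dd a$ is $\Q$-linear and vanishes on $\mathcal C$. We claim that if $a_1,\dots,a_r$ are $\Q$-independent modulo $\mathcal C$, then the $\omega(a_i)$ are linearly independent.

Otherwise take a shortest relation $\sum f_i\omega(a_i)=0$, with one coefficient equal to $1$. The operator $f\,\dd g\mapsto(\partial f)\,\dd g+f\,\dd(\partial g)$ on $\Omega$ annihilates every $\omega(a)$. It follows that $\sum(\partial f_i)\omega(a_i)=0$, so all $f_i\in\mathcal C$ by minimality. Write $f_i=\sum_jq_{ij}c_j$, with integers $q_{ij}$ and $\Q$-independent $c_j\in\mathcal C$. With $v_j=\sum_iq_{ij}a_i$, the relation becomes
\[
\sum_jc_j\frac{\dd e^{v_j}}{e^{v_j}}=\dd\Big(\sum_jc_jv_j\Big).
\]
By \cite[Proposition 4]{Ros}, a relation $\sum c_j\,\dd y_j/y_j=\dd v$ with $\Q$-independent $c_j\in\mathcal C$ forces every $y_j$ to be algebraic over $\mathcal C$. Hence $\partial e^{v_j}=0$, and $v_j\in\mathcal C$ for all $j$. This contradicts the independence of the $a_i$ and proves the claim.

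The functional given by $\partial$ annihilates every $\omega(a)$ but not $\dd x$. So $\dd x$ and the forms $\omega(a)$, for $a$ in a basis of $A$ modulo $A\cap\mathcal C$, are linearly independent. Choose a functional taking the values $0$ and $\delta(a)$ on them.
\end{proof}

The second lemma extends a derivation termwise, by the usual induction on $h$ in (T3). Its part (iii) is what allows us to treat approximate formulas.

\begin{lemma}\label{extend}
Let $\delta:A\to\R$ be $\Q$-linear, and extend it to $\T$ by zero on the other two summands of (\ref{split}). Let $D_0:F\to F$ be a derivation that has defect $\delta$ on $A$ and vanishes on the elements of $F$ defined over $Z$. Then $D_0$ extends to a derivation $D:\T\to\Hh$ such that
\begin{itemize}
\item[(i)] $D$ has defect $\delta$ on $\T$;
\item[(ii)] $D$ vanishes on all elements defined over $Z$;
\item[(iii)] $D$ maps moderate elements to moderate ones, and negligible elements to negligible ones;
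\item[(iv)] $D\T\subset\T$ if $L=1$.
\end{itemize}
\end{lemma}

\begin{proof}
We shall construct a homomorphism $\Lambda:\M''\to(\Hh,+)$ and put
\begin{equation}\label{Ddef}
Da=\sum_{\m\in\M''}\big(D_0a_\m+a_\m\Lambda(\m)\big)\m .
\end{equation}
The $\m$ with $a_\m\ne0$ generate a free abelian group with a finite basis $\m_1,\dots,\m_r$. If $\nu_i(\m)$ is the exponent of $\m_i$ in $\m$, then (\ref{Ddef}) equals
\begin{equation}\label{finite}
\sum_\m(D_0a_\m)\m+\sum_{i=1}^r\Lambda(\m_i)\sum_\m\nu_i(\m)a_\m\m .
\end{equation}
So the sum (\ref{Ddef}) exists in $\Hh$. Each sum over $\m$ in (\ref{finite}) is additive in $a$ and satisfies the product rule, so $D$ is a derivation.

Let $\T_h$ be the field of elements of $\T$ with support in $\G_h$. Once $\Lambda$ is known on $\M''\cap\G_h$, formula (\ref{Ddef}) defines $D$ on $\T_h$. We set
\[
\Lambda\Big(\prod\tau_i^{r_i}\Big)=\sum(D_0r_i)\tau_{i+1}\ \text{ on }\M''\cap\G_0,
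\qquad
\Lambda(\m)=D(\log\m)\ \text{ on }\M''\cap\G_{h+1}.
\]
To check consistency, note that $\log\tau_i$ is a monomial, so $\tau_i$ lies in $\M'$ or in $\M''$. In the first case $D_0\tau_i=0$, and in the second $\Lambda(\tau_i)=0$. Thus $D\tau_i=0$, and the two definitions agree on $\M''\cap\G_0$. By induction, every stage extends the previous one.

(i) Both $e^{-a}De^a$ and $Da+\delta(a)$ are additive in $a$, so we check (\ref{defect}) on the summands of (\ref{split}). On $\log\M''$ it is the definition of $\Lambda$, and on $A$ it is the hypothesis. For $a\in\mathcal N$, only finitely many terms of $\sum a^i/i!$ contribute to each coefficient in (\ref{coarse}). The operators in (\ref{finite}) may therefore be applied term by term, which gives $De^a=e^aDa$.

(ii) Let $a\in\T_h$ be defined over $Z$, and let $a_\m\ne0$. Then $D_0a_\m=0$. If $h=0$, the exponents of $\m$ lie in $Z$, so $\Lambda(\m)=0$. If $h>0$, then $\log\m\in\T_{h-1}$ is defined over $Z$, so $\Lambda(\m)=0$ by induction.

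(iii) We first show that
\begin{equation}\label{small}
\|\Lambda(\m)\|<\m\qquad\text{for all }\m\in\M''\text{ with }\m>1 .
\end{equation}
Put $a=\log\m$. The element $a^2/\m\le\m^{-1/2}$ is negligible, so $1\le\|a\|\le\|a\|^2<\m$. If $\m\in\G_0$, the support of $\Lambda(\m)$ lies in that of $a$, and (\ref{small}) follows. Now let $\m\in\G_{h+1}$. Every $\mathfrak n\in\M''$ with $a_{\mathfrak n}\ne0$ lies in $\G_h$ and satisfies $1\le\mathfrak n\le\|a\|$. By induction, its term in (\ref{Ddef}) has norm at most $\mathfrak n^2$. Hence $\|\Lambda(\m)\|=\|Da\|\le\|a\|^2<\m$.

For $\m<1$, applying (\ref{small}) to $\m^{-1}$ gives $\|\Lambda(\m)\m\|<1$. So every term of (\ref{Ddef}) with $\m<1$ has norm less than $1$. The term with $\m=1$ is $D_0a_1\in F$. This proves (iii).

(iv) For $L=1$, each sum over $\m$ in (\ref{finite}) has its support inside that of $a$, and so lies in $\T$. By induction on $h$, the values of $\Lambda$ and $D$ lie in $\T$.
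\end{proof}

The third lemma measures the effect of the defect on a library call. No restriction is placed on the size or spacing of the arguments.

\begin{lemma}\label{library}
Let $\rho\in\T$ with $0<\rho<1$. Let $D:\T\to\Hh$ be a derivation whose defect $\delta:\T\to\R$ vanishes on all elements that are $o(\rho)$. Let $g$ belong to the library of order $k$, and suppose that $D$ vanishes on the arguments $a$. Then
\[
Dg(a)=O\big(\rho^{-k}g(a)\big).
\]
If $\delta=0$, then $Dg(a)=0$.
\end{lemma}

\begin{proof}
The identity function is trivial. If $y=\log a$, then (\ref{defect}) gives $Dy=-\delta(y)$. This is zero if $y=o(\rho)$. Otherwise it is $O(1)$, and hence $O(y/\rho)$.

Let $E=\exp[a_0,\dots,a_r]$ with $a_0\le\dots\le a_r$. It is a linear combination of the $e^{a_i}$ with coefficients in $\Q(a_0,\dots,a_r)$, and $D$ vanishes on these coefficients. In particular, $DE=0$ if $\delta=0$. We prove $DE=O(\rho^{-r}E)$ by induction on $r$.

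Put $h=a_r-a_0$. If $h=o(\rho)$, which includes the case $r=0$, then all $\delta(a_i)$ are equal, because $\delta$ is additive. Hence $DE=\delta(a_0)E=O(E)$.

Otherwise $1/h=O(1/\rho)$. Put $E_-=\exp[a_0,\dots,a_{r-1}]$ and $E_+=\exp[a_1,\dots,a_r]$, so that $E_+-E_-=hE$. For real nodes, divided differences of $\exp$ are positive and increasing in each node. Differentiating $\exp[a_0+z,\dots,a_{r-1}+z]=e^zE_-$ at $z=0$ gives
\[
0<E_-=\sum_{i<r}\exp[a_0,\dots,a_{r-1},a_i]\le rE .
\]
By (T4) this inequality holds in $\T$ as well. Therefore $(E_++E_-)/h\le(1+2r/h)E=O(E/\rho)$, and
\[
DE=\frac{DE_+-DE_-}{h}=O\Big(\rho^{1-r}\,\frac{E_++E_-}{h}\Big)=O(\rho^{-r}E).\qedhere
\]
\end{proof}

\subsection{The lower bound}

We first show that a program cannot be too accurate on a whole box.

\begin{prop}\label{box}
Fix $w,k,s$ and a nonempty open box $Q\subset[1,2]\times[-1,1]^s$. For all sufficiently large $K$ the following holds. If $0<\rho\le1/K$ and $0<u\le\rho^K$, then no program of order $k$ and length $s$ is defined and satisfies
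\begin{equation}\label{good}
|\widehat\ell(\rho x,t)-\ell(\rho x)|\le\beta:=\frac{u\rho^{\,n+k-d}}{K}
\end{equation}
at every $(x,t)\in Q$.
\end{prop}

\begin{proof}
{\it Step 1: passing to $\T$.} If the assertion holds for some $K\ge2$, it holds for all larger $K$. Up to the values of their constants, there are finitely many programs of order $k$ and length $s$. So if the proposition fails, there is one tree with this property: for every $K\ge2$ there are $0<\rho\le1/K$, $0<u\le\rho^K$ and a tuple $c$ of constants for which (\ref{good}) holds throughout $Q$.

This is a first-order statement, so by (T4) it holds in $\T$. Take $K=\tau$, and fix the resulting $\rho,u,c$ in $\T$. Choose a countable set $Z$ over which $\rho,u,c$ are defined, and which contains the $w_i$ and the coefficients of the $p_b$.

\medskip
{\it Step 2: a generic point.} For $B\subset\R$, let $\operatorname{cl}(B)$ be the set of reals annihilated by every derivation $\R\to\R$ that has defect $0$ and vanishes on $B$. This closure operator has the exchange property, and $\operatorname{cl}(B)$ is countable when $B$ is. These facts go back to Wilkie; see \cite[Theorem 1.1 and Remark 3.4]{Kirby}.

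Choose the real coordinates $t_0=x,t_1,\dots,t_s$ of a point of $Q$ in turn, each outside the closure of $Z$ and the earlier coordinates. By exchange, none lies in the closure of $Z$ and all the others. Hence there are derivations $\partial_0,\dots,\partial_s$ of $\R$, with defect $0$ and vanishing on $Z$, such that $\partial_it_j$ is $1$ for $i=j$ and $0$ otherwise.

Extend them by Lemma \ref{extend} with $L=1$ and $\delta=0$. The extensions $\partial_i:\T\to\T$ have defect $0$ and vanish on the elements defined over $Z$. In particular they vanish on $\rho,u,c,\tau$, and so on $\beta$. They map $O(1)$ elements to $O(1)$ elements, and infinitesimals to infinitesimals. Put $\eps=\rho x$ and $\mathcal C=\ker\partial_0$.

\medskip
{\it Step 3: the perturbed exponential.} From now on the scale is $L=\log(1/\rho)$. All integer powers of $\rho$ are then moderate, while $u\le\rho^\tau$ and $\beta$ are negligible. Choose $\psi$ with $\deg P_\psi=d$.

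Let $\mu$ be the leading term of $\rho$. Then $\mu\in A\cap\mathcal C$ and $\rho=\mu+o(\rho)$. Consider the $\Q$-subspaces
\[
U_1=(A\cap\mathcal C)+\{a\in A:a=o(\rho)\},\qquad U_2=\mu xV
\]
of $A$. They meet only in $0$. Indeed, suppose that $\mu xy=c'+\mu z$ with $y\in V$, $c'\in\mathcal C$ and $z$ infinitesimal. Applying $\partial_0$ gives $y=\partial_0z$. So the real number $y$ is infinitesimal, and $y=0$.

There is therefore a $\Q$-linear map $\delta:A\to\R$ that is zero on $U_1$ and has $\delta(\mu xy)=\psi(y)$ for $y\in V$. Extend it to $\T$ as in Lemma \ref{extend}. Then
\begin{equation}\label{delta}
\delta(a)=0\ \text{ if }a=o(\rho),\qquad \delta(\eps y)=\psi(y)\ \text{ for }y\in V.
\end{equation}

Lemma \ref{ax} gives a derivation $\widetilde D:\T\to\T$ that vanishes on $\mathcal C\cup\{x\}$ and has defect $\delta$ on $A$. For $a\in F$, let $D_0a$ be the coefficient of $\m=1$ in the expansion (\ref{coarse}) of $\widetilde Da$. Taking this coefficient is an $F$-linear map. So $D_0:F\to F$ is a derivation with defect $\delta$ on $A$, and it vanishes on $x$ and on $F\cap\mathcal C$. The last set contains $t_1,\dots,t_s$ and all elements of $F$ defined over $Z$.

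Let $D:\T\to\Hh$ be the extension given by Lemma \ref{extend}. It has defect $\delta$ and preserves negligibility. It vanishes on $Z$ and on $c,u,\eps,t_1,\dots,t_s$. By (\ref{closed}) and (\ref{delta}),
\begin{equation}\label{target}
D\ell(\eps)=-S_\psi(\eps),\qquad \partial_j\ell(\eps)=0\quad(1\le j\le s).
\end{equation}

\medskip
{\it Step 4: absorbing the perturbation in the rounding errors.} Run the program at $(\eps,t)$. It follows a single path, and we consider only the values computed on that path. A derivation that vanishes on the operands of an arithmetic operation or a square root vanishes on the result. By the last assertion of Lemma \ref{library} and induction along the path, $\partial_j$ vanishes on all values computed before the $j$th call, for $j\ge1$. If that call returns $y_j=g(a)(1+ut_j)$, then
\[
\partial_jy_j=u\,g(a).
\]

We choose $\kappa_1,\kappa_2,\ldots\in\Hh$ in turn, so that
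\[
D^{(j)}=D-\sum_{i=1}^j\kappa_i\partial_i
\]
vanishes on every value computed before call $j+1$. Each $D^{(j)}$ has defect $\delta$ and vanishes on $\eps$, $c$, $u$ and on $t_i$ for $i>j$. In particular, $D^{(0)}=D$ has the required property.

Suppose that $D^{(j-1)}$ has it. If $g(a)=0$, take $\kappa_j=0$. Otherwise take
\[
\kappa_j=\frac{(1+ut_j)\,D^{(j-1)}g(a)}{u\,g(a)} .
\]
Then $D^{(j)}y_j=0$. Moreover, $D^{(j)}$ still vanishes on the earlier values, because $\partial_j$ does. So $D^{(j)}$ has the required property. By Lemma \ref{library} and (\ref{delta}),
\begin{equation}\label{kappa}
\kappa_j=O(\rho^{-k}/u).
\end{equation}
Set $\kappa_j=0$ for indices beyond the last call. Then $D^{(s)}\widehat\ell=0$.

\medskip
{\it Step 5: the contradiction.} Let $R=\widehat\ell-\ell(\eps)$. By (\ref{good}), $|R|\le\beta$. Thus $R$ is negligible, and so is $DR$. Also $\partial_jR=\beta\,\partial_j(R/\beta)=O(\beta)$. From $D^{(s)}(\ell(\eps)+R)=0$, (\ref{target}) and (\ref{kappa}), we obtain
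\[
S_\psi(\eps)=DR-\sum_{j=1}^s\kappa_j\partial_jR=DR+O(\rho^{\,n-d}/\tau)=o(\rho^{\,n-d}).
\]
On the other hand, Lemma \ref{order} gives a real $\alpha>0$ such that $|S_\psi(y)|\ge\alpha y^{n-d}$ for $0<y<\alpha$. By (T4) this applies to the infinitesimal $y=\eps\ge\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $B$ be the set of $(x,t)\in[1,2]\times[-1,1]^s$ at which the program is defined and (\ref{good}) holds. As the program and $\rho,u,K$ vary, these sets form finitely many definable families in the real exponential field, which is o-minimal \cite{Wilkie}. Their boundaries are uniformly bounded, have dimension at most $s$, and again form definable families.

By the uniform parametrization theorem \cite[Section 5]{PW}, each such boundary is covered by a bounded number of images of unit cubes of dimension at most $s$, under $C^1$ maps with uniformly bounded derivatives. Divide each side of $[1,2]\times[-1,1]^s$ into $N$ equal parts. It follows that the boundary of $B$ meets at most $N_0N^s$ of the $N^{s+1}$ resulting open boxes, where $N_0$ depends only on $w,k,s$.

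Fix $N\ge N_0/\gamma$, and take $K$ so large that Proposition \ref{box} applies to each of these boxes. Then $B$ contains none of them. Every box that meets $B$ therefore meets its boundary, so $B$ has relative volume at most $N_0/N\le\gamma$.

Outside $B$, either the program is undefined or its absolute error exceeds $u\rho^{n+k-d}/K$. By (\ref{dd}), $\ell(\rho x)\le(2\rho)^nw_1\cdots w_n/n!$. Enlarging $K$ to absorb this constant completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{digits}]
Let $d>k$. Apply Theorem \ref{lower} with $\gamma=1/2$ and $\rho=u^{1/K}$, which is allowed for $u\le K^{-K}$. For small $u$ it gives
\[
W_{k,s}(u)\ge K^{-1}u^{1-(d-k)/K}\ge u^{1-1/(2K)} .
\]

For the upper bounds, let $d$ be arbitrary. Take an integer $J>n$ and put $J'=J+\max(d-k,0)$. If $\eps\le u^{1/J'}$, return $\eps^n$ times the sum of the first $J$ terms of the Taylor series of $\ell(\eps)/\eps^n$. The relative error is $O(\eps^J)=O(u^{J/J'})$. If $\eps>u^{1/J'}$, use Algorithm \ref{algo}. Since $J'>n$, the condition $u\le\eps^n/C$ holds for small $u$, and the relative error is $O(u\eps^{k-d})=O(u^{J/J'})$.

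This program has length $O(J)$. The exponent $J/J'$ equals $1$ if $d\le k$, and is at least $1-n/J$ otherwise.
\end{proof}

\end{document}
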